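# Estimation of latent variables in high-dimensional factor copula models from one, two or three observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxies for the latent variables of a factor copula model are known to be consistent when the sample size $N$ and the dimension $D$ both increase, with error $O_p(N^{-1/2}+D^{-1/2})$ in the 1-factor case. We study how far the requirement on $N$ can be relaxed when the margins and the copula family are known, the dependence is non-negative, and the unknown parameters come from a super-population. In the Gaussian 1-factor model with mean loading at least $c>0$, one observation vector suffices, and the minimax rate is $D^{-\gamma(c)+o(1)}$. Here $1/\{2\gamma(c)\}$ is the mean exit time of an explicit random walk. The rate $D^{-1/2}$ is attainable from one observation if the Kendall's taus of the links have a lower bound above $1/2$, and it is not attainable uniformly if the bound is below $1/2$. Two observations give the rate $D^{-1/2}$, as do three in Gaussian bi-factor models with sufficiently varied loadings. For Frank, Gumbel and Student $t$ links (integer degrees of freedom) with compact parameter sets, one observation gives consistency. An example shows that the term $N^{-1/2}$ cannot be improved for all smooth families.

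**Keywords:** bi-factor; factor scores; incidental parameters; minimax lower bound; potential theory; proxy variables

## 1. Introduction

In the factor copula models of [12] and [13], a few latent variables account for the dependence among many observed variables. Estimates of the latent variables, called proxies or factor scores, are used for interpretation, for choosing the linking copulas, and for avoiding numerical integration in likelihoods.

Fan and Joe [6] take conditional expectations as proxies. For the 1-factor model with known links, their Theorems 2 and 5 give the rate $D^{-1/2}$. When the margins and copula families are known but the parameters are estimated, their Theorem 13 gives consistency as $N,D\to\infty$, and its proof gives the error $O_p(N^{-1/2}+D^{-1/2})$. The rank-based proxies of [14] and [9] also need $N\to\infty$. Such a condition looks natural, because no individual link can be estimated consistently from a bounded sample.

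Linear factor models with a fixed sample size have been studied as short panels; see Theorem 4 of [1] and, for the closest results, [8]. There the factors are recovered up to a linear transformation that is fixed by a normalization. The likelihood theory for block structures in [5] normalizes the sample means and variances of the factors, and lets both dimensions grow. Neither approach recovers the realized latent values on their population scale from a bounded sample.

In this paper, we determine what can be done with the smallest sample sizes. The latent values are then structural parameters, and the $D$ copula parameters are incidental in the sense of [16] and [11]. For Gaussian links, the known margins tie the variance of each disturbance to its loading, and this identifies the latent scale.

The main result is a lower bound, with an estimator that matches its exponent, for the Gaussian 1-factor model with $N=1$ and non-negative loadings. The optimal rate is a power of $D$. Its exponent lies strictly between $0$ and $1/2$, and we find it for every lower bound $c\in(0,1)$ on the mean loading. The other results give conditions under which a bounded sample attains the known-link rate, and treat some non-Gaussian links.

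Given the latent value, the Gaussian data come from a normal location-scale mixture. Identifiability of such mixtures is studied in [4] and [17]; our concern is the rate for the parameter of the curve that carries the mixing distribution. The combination of duality and complex analysis for minimax bounds is due to [18] and [19]. Our test functions are small on the positive axis relative to the negative axis, an idea from Newman's rational approximation of $|x|$ [15]. To our knowledge, the extremal problem that arises here and its solution by a random walk are new.

Section 2 gives the models and Section 3 defines the proxies. Section 4 has the rates for one Gaussian observation, and Section 5 treats other linking copulas. Section 6 has the results for two and three observations. Section 7 discusses limitations and open questions. The longer proofs are in the Appendices.

## 2. Factor copula models with a fixed sample size

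Observed and latent variables are denoted by $U$ and $V$ on the $U(0,1)$ scale, and by $Z$ and $W$ on the $N(0,1)$ scale. The margins are known throughout.

**1-factor copula model.** Given $V=v$, the variables $U_1,\dots,U_D$ are independent with cdfs $C(u\mid v;\theta_j)$ from a known copula family.

**Gaussian 1-factor.** With independent $N(0,1)$ variables $W,\epsilon_1,\epsilon_2,\dots$,
$$Z_j=\alpha_jW+\psi_j\epsilon_j,\qquad \psi_j^2=1-\alpha_j^2,\quad 0\le\alpha_j<1. \tag{1}$$
The $j$th link has Kendall's tau $(2/\pi)\arcsin\alpha_j$.

**Gaussian bi-factor.** With independent $N(0,1)$ latent variables and disturbances,
$$Z_{jg}=\alpha_{jg,0}W_0+\alpha_{jg}W_g+\psi_{jg}\epsilon_{jg},\qquad j\le d_g,\quad g\le G. \tag{2}$$
The loadings are non-negative and $\psi_{jg}^2=1-\alpha_{jg,0}^2-\alpha_{jg}^2>0$.

As in [6], the parameters are sampled from a super-population. They are independent draws from an unknown distribution $H$ (or $H_g$ in group $g$), independent of the latent variables and disturbances. Given the parameters, we observe $N$ independent vectors. Hence, given the latent values, the columns of the $N\times D$ data matrix are independent, and identically distributed within each group. The probability $P_H$ includes the randomness of the latent variables.

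Let $\phi$ be the $N(0,1)$ density, $h_k$ its orthonormal Hermite polynomials, and $m_k(H)=\int\alpha^k\,dH$. Let $f_\alpha(\cdot\mid w)$ be the $N(\alpha w,1-\alpha^2)$ density and $f_H=\int f_\alpha\,dH$. Mehler's formula gives
$$f_\alpha(z\mid w)=\phi(z)\sum_{k\ge0}\alpha^kh_k(w)h_k(z),\qquad E\{h_k(Z_j)\mid W=w\}=m_k(H)h_k(w). \tag{3}$$
We write $L=\log D$ and $x\vee y=\max(x,y)$.

## 3. Proxies from a single observation

**Moment proxy.** Let $\bar h_k=D^{-1}\sum_jh_k(Z_j)$. Choose $(\widehat W,\widehat H)$ to minimize
$$\max_{1\le k\le L^2}\bigl|\bar h_k-m_k(H')h_k(w')\bigr| \tag{4}$$
to within $D^{-1/2}$, over real $w'$ and distributions $H'$ on $[0,1)$. A search over a countable dense set makes the choice measurable. No bound on the strength of dependence is used.

**Transformed average proxy.** Let
$$\chi(z)=\int_0^ze^{x^2/2}\,dx,\qquad \widetilde W=\chi^{-1}\Bigl\{D^{-1}\sum_{j=1}^D\chi(Z_j)\Bigr\}. \tag{5}$$
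The function $\chi$ is the classical scale function of the Ornstein–Uhlenbeck process. For every positive loading, $\chi(Z_j)$ is conditionally unbiased for $\chi(W)$.

## 4. Rates of convergence: one Gaussian observation

### 4.1. The optimal exponent

For $0<c<1$, let $\mathcal H(c)$ be the set of distributions on $[0,1)$ with mean at least $c$. This is a quantitative version of the condition on average loadings in Theorem 2 of [6].

Let $X_1,X_2,\dots$ be independent standard Cauchy variables, and define
$$S_n=\sum_{i=1}^n\log X_i^2,\qquad T_c=\min\{n\ge1:|S_n|>\log(1/c)\},\qquad \gamma(c)=\frac1{2\,E(T_c)}. \tag{6}$$

**Theorem 1** (Minimax exponent in the Gaussian 1-factor model). *Consider (1) with $N=1$, and let $0<c<1$.*

*(a) For every $\beta<\gamma(c)$, the moment proxy satisfies*
$$\sup_{H\in\mathcal H(c)}P_H\bigl(|\widehat W-W|>D^{-\beta}\bigr)\to0\qquad(D\to\infty).$$

*(b) For every $\beta>\gamma(c)$ there is $b<1$ such that every sequence of estimators $W^*$ satisfies*
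$$\inf_{H\in\mathcal H(c),\ H[0,b]=1}P_H\bigl(|W^*-W|\le D^{-\beta}\bigr)\to0.$$

**Remark 1.** The proof is in Appendices B.1 and B.2. The lower bound is not caused by exceptional latent values: $W$ is drawn from $N(0,1)$ after $H$ has been chosen, and the estimator fails with probability tending to one.

**Remark 2.** The steps of the walk have density $1/\{2\pi\cosh(t/2)\}$. From any point of $[\log c,-\log c]$, the probability of staying in this interval for one more step lies between
$$q=\frac1\pi\arcsin\frac{1-c^2}{1+c^2}\qquad\text{and}\qquad p=\frac2\pi\arcsin\frac{1-c}{1+c}.$$
From the origin it equals $p$. Hence $1+p/(1-q)\le E(T_c)\le1/(1-p)$, and in particular
$$(2/\pi)\arctan\sqrt c\le\gamma(c)<1/2.$$
To two decimals, the bounds on $E(T_c)$ give $\gamma(0.5)=0.39$, $\gamma(0.7)=0.44$ and $\gamma(0.9)=0.48$. The function $\gamma$ is non-decreasing, and it is continuous by dominated convergence.

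### 4.2. Uniformly strong dependence

The super-populations in the proof of Theorem 1(b) contain some very weak links. If these are excluded, there is a threshold at the loading $1/\sqrt2$, where Kendall's tau is $1/2$.

**Theorem 2** (Threshold for the known-link rate). *Consider (1) with $N=1$.*

*(a) If $1/\sqrt2<a<1$, then $\widetilde W-W=O_p(D^{-1/2})$, uniformly over $H$ on $[a,1)$.*

*(b) If $0<a<1/\sqrt2$ and $a<b<1$, then for every $M_0>0$ and every sequence of estimators $W^*$,*
$$\inf_{H[a,b]=1}P_H\bigl(|W^*-W|\le M_0D^{-1/2}\bigr)\to0.$$

The proof is in Appendix B.3. Part (b) holds however short the interval $[a,b]$ is.

## 5. Consistency with non-Gaussian linking copulas

The next theorem covers the one-parameter families used in the simulations of [6].

**Theorem 3** (Consistency from one observation). *Consider a 1-factor copula model with $N=1$. Suppose all links come from one of the following families, with parameters in a known compact set $\Theta$:*

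- *Frank, with $\Theta\subset(0,\infty)$;*
- *Gumbel, with $\Theta\subset(1,\infty)$;*
- *Student $t$ with known integer degrees of freedom $\nu\ge1$, with correlations in $\Theta\subset(0,1)$.*

*Then there is an estimator with $\widehat V-V\to0$ in probability as $D\to\infty$, uniformly over $H$ on $\Theta$.*

The proof is in Appendix B.4. It uses a different property of each family. The following example shows that smoothness and monotone dependence are not enough.

**Theorem 4** (A family for which $N^{-1/2}$ is necessary). *Consider the 1-factor model with linking densities*
$$1+\tfrac12(1-2u)\,y_\theta(1-2v),\qquad y_\theta(x)=x+\theta x(1-x^2),\quad|\theta|\le\tfrac14.$$
*These links are positive, polynomial and stochastically increasing. Let $N\to\infty$, with $D=D(N)$ arbitrary. No estimator of the latent value $V_1$ of the first observation has error $o_p(N^{-1/2})$ both when all parameters equal $0$ and when all equal $N^{-1/2}$.*

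*Proof.* The function $y_\theta$ is an odd increasing bijection of $[-1,1]$. This gives uniform margins and the stated properties.

Given $Y_i=y_\theta(1-2V_i)$, $i\le N$, the law of the data does not depend on $\theta$. The density of $Y_i$ is $\{1+O(\theta)\}/2$, uniformly on $[-1,1]$. So the joint law of the $Y_i$ and the data under $\theta=N^{-1/2}$ has bounded chi-square divergence from the law under $\theta=0$, and is contiguous to it.

An estimator with error $o_p(N^{-1/2})$ under $\theta=0$ therefore equals $(1-Y_1)/2+o_p(N^{-1/2})$ under both laws. But under $\theta=N^{-1/2}$ we have $V_1-(1-Y_1)/2=N^{-1/2}X(1-X^2)/2$, where $X=1-2V_1$ is uniform on $[-1,1]$. ∎

## 6. The known-link rate with two or three observations

**Theorem 5** (1-factor model with $N=2$). *Suppose the links are all Gaussian, or all Student $t$ with known $\nu>3$. For $N=2$, there are estimators of both latent values with error $O_p(D^{-1/2})$ for every distribution $H$ of correlations on $[0,1)$ with positive mean.*

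*Proof.* Transform all variables to the $N(0,1)$ or $t_\nu$ scale. Condition on the latent values $w_1,w_2$, which are almost surely non-zero.

Given its correlation $\alpha$, a column has independent entries $Z^{(1)},Z^{(2)}$ with finite fourth moments, means $\alpha w_i$, and variances $(1-\alpha^2)\sigma(w_i^2)$. Here $\sigma(y)=1$ for Gaussian links and $\sigma(y)=(\nu+y)/(\nu-1)$ for $t$ links. Averaging over $\alpha$ gives
$$A:=\frac{E(Z^{(1)}Z^{(2)})\,E(Z^{(1)})}{E(Z^{(2)})}=m_2(H)w_1^2,\qquad E\{(Z^{(1)})^2\}-A=(1-A/w_1^2)\,\sigma(w_1^2).$$
The function $(1-A/y)\sigma(y)$ has a positive derivative for $y>A>0$, and $w_1$ has the sign of $E(Z^{(1)})$. Thus $w_1$ is locally a smooth function of four moments. Replace them by averages over the columns and apply the delta method. The same argument applies to $w_2$. ∎

Theorems 1(a), 2(a), 3 and 5 apply separately to each group of an oblique factor model. The bi-factor model needs a different argument.

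**Theorem 6** (Gaussian bi-factor model). *Consider (2) with fixed $G\ge2$ and $d=\min_gd_g\to\infty$. Suppose no $H_g$ is concentrated on the union of two lines through the origin.*

*(a) For $N=3$, there are estimators of all global and local latent values with error $O_p(d^{-1/2})$ for all such super-populations.*

*(b) For $N=1$, none of the latent variables has an estimator that is consistent for all such super-populations.*

The proof is in Appendix B.5.

## 7. Discussion and further research

The term $N^{-1/2}$ in [6] cannot be improved uniformly over smooth parametric families. For Gaussian links, and $t$ links with $\nu>3$, it can be removed from the 1-factor bound as soon as $N=2$. For Gaussian links with $N=1$, Theorem 1 gives the exact polynomial cost of not knowing the loadings.

Known margins are essential. For example, if (1) had unknown intercepts, a common shift of the latent values could be absorbed in them. The results describe the information in an exactly specified model, and we make no claim about the performance of (4) at moderate $D$.

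The following questions are not settled here.

(a) What is the factor $D^{o(1)}$ in Theorem 1, and what happens at $a=1/\sqrt2$ in Theorem 2?

(b) What are the optimal rates for the families in Theorem 3?

(c) Do two observations suffice for consistency in the bi-factor model?

# Appendices

## A. Auxiliary results

### A.1. Hermite polynomials

We use the following facts from [21]. The polynomial $h_k$ has leading coefficient $1/\sqrt{k!}$ and satisfies $h_k'=\sqrt k\,h_{k-1}$. Its zeros are real and simple. Uniformly for $x$ in a compact set ([21], Section 8.22),
$$h_k(x)=\Bigl(\frac2{\pi k}\Bigr)^{1/4}e^{x^2/4}\bigl\{\cos(\sqrt k\,x-k\pi/2)+O(k^{-1/2})\bigr\}. \tag{7}$$

### A.2. The extremal potential

For $|\zeta|<1$ and $0<\xi<1$, let $g(\zeta,\xi)=\log|(1-\xi\zeta)/(\zeta-\xi)|$ be the Green function of the unit disc. The identity
$$e^{-2g(\zeta,\xi)}=1-\frac{(1-\xi^2)(1-|\zeta|^2)}{|1-\xi\zeta|^2} \tag{8}$$
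shows that $g(\zeta,\xi)\ge g(-|\zeta|,\xi)$. Also, $g(-r,\xi)$ decreases in $r\in[0,1)$.

Both parts of Theorem 1 rest on the next lemma.

**Lemma 7.** *For $0<c<1$ there is a positive measure $\mu$ on $(0,1)$ whose potential $\Omega(\zeta)=\int g(\zeta,\xi)\,d\mu(\xi)$ is continuous on the open disc, takes values in $[0,1/2]$, and satisfies*
$$\Omega(-c)=\tfrac12-\gamma(c),\qquad \Omega(\alpha)=\gamma(c)+\Omega\{-(\alpha\vee c)\}\quad(0\le\alpha<1). \tag{9}$$

*Proof.* Write $\gamma=\gamma(c)$ and $t_c=\log(1/c)$. Let $\lambda=\sum_{n\ge0}P(S_n\in\cdot\,,\,T_c>n)$, a measure of total mass $E(T_c)$. Let $J$ be the odd function with $J(t)=\gamma\lambda[-t,t]$ for $t>0$. Then $J(t)=1/2$ for $t\ge t_c$.

Convolution preserves symmetric unimodality (Wintner's theorem [22]), and so does restriction to $[-t_c,t_c]$. Hence $\lambda$ has a non-increasing density on $(0,\infty)$, and $J$ is concave there.

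By symmetry, $J(t)=\gamma\int\operatorname{sign}(t-s)\,d\lambda(s)$. On $[-t_c,t_c]$, the measure $\lambda$ equals $\delta_0$ plus the convolution of $\lambda$ with the law of $S_1$. Therefore
$$J(t)-E\,J(t-S_1)=\gamma,\qquad0<t\le t_c. \tag{10}$$

For $0<\arg\zeta<2\pi$, define $\Omega(\zeta)$ as the Poisson integral of $x\mapsto J(-\log x^2)$ in the upper half-plane, evaluated at $\sqrt\zeta$. The boundary function is bounded, even, and continuous except at $\pm1$. It changes sign under $x\mapsto1/x$. So $\Omega$ has limit zero on the unit circle except at $1$, is harmonic off $[0,1)$, and extends continuously to the open disc. For $0<\alpha<1$,
$$\Omega(\alpha)=J(-\log\alpha),\qquad \Omega(-\alpha)=E\,J(-\log\alpha-S_1).$$
The second formula holds because harmonic measure from $i\sqrt\alpha$ is the law of $\sqrt\alpha X_1$. Now (10) gives (9).

The function $J(-\log|\zeta|)$ is superharmonic in the disc, by concavity, and equals $\Omega$ on $[0,1)$. The maximum principle for bounded functions, which allows the exceptional boundary point $1$, gives $0\le\Omega(\zeta)\le J(-\log|\zeta|)$. Thus $\Omega$ satisfies the super-mean-value inequality on $[0,1)$, and is superharmonic in the disc.

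Its greatest harmonic minorant is bounded and has boundary limit zero except at $1$, so it vanishes. By the Riesz decomposition ([20], Section 4.5), $\Omega$ is the Green potential of a positive measure on $[0,1)$. There is no atom at $0$, since $\Omega(0)$ is finite. ∎

### A.3. A lower bound for a random latent variable

**Lemma 8.** *Let $H_s$, $s\in[-\Delta,\Delta]^K$, be a measurable family of super-populations in (1), and let $P_{w,s}$ be the law of the data given $W=w$. Let $M$ be a positive integer, $3M\delta\le\varepsilon$, and $P(W\notin A)\le\varepsilon$. Suppose that for each $x\in\{3\delta,6\delta,\dots,3M\delta\}$ there is a measurable $t:A\to\mathbb R^K$ with $\|t(w)\|_1\le\varepsilon\Delta$ and*
$$\mathrm{TV}(P_{w,s},P_{w+x,\,s+t(w)})\le\varepsilon$$
*whenever $w\in A$ and both $s$ and $s+t(w)$ are in the cube. Then every estimator satisfies*
$$\inf_sP_{H_s}(|W^*-W|\le\delta)\le1/M+4\varepsilon.$$

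*Proof.* Let $S$ be uniform on the cube and independent of $W$, and set $t=0$ outside $A$. The laws of $(W,S)$ and $(W+x,S+t(W))$ are within $2\varepsilon$ in total variation. Put $p(w,s)=P_{w,s}(|W^*-w|\le\delta)$, with $p=0$ outside the cube. Then
$$E\,p(W,S)\le E\,p(W+x,S+t(W))+2\varepsilon\le P(|W^*-W-x|\le\delta)+4\varepsilon.$$
The events on the right are disjoint for the $M$ values of $x$. Average over these values. ∎

## B. Main proofs for Sections 4–6

### B.1. Proof of Theorem 1(a)

We may assume $\beta>0$. Choose $\rho<1$ and $\eta>0$ with $\beta<\gamma_0-2\eta$, where $\gamma_0=\gamma(\rho c)$. Fix a large $R$. Constants and $o(1)$ terms below depend only on $c,\rho,\eta,R$.

Since $Z_j\sim N(0,1)$, (3) gives $E\{\bar h_k-m_k(H)h_k(W)\}^2\le1/D$. By Chebyshev's inequality, the criterion (4) at $(W,H)$ is at most $L^2D^{-1/2}$ with probability at least $1-L^{-2}$.

Write $w,w'$ for the values of $W,\widehat W$, and $m_k,m_k'$ for the moments of $H,\widehat H$. Outside an event of probability $O(1/R)+o(1)$:

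- $1/R\le|w|\le R$;
- $w$ is at distance at least $L^{-3}$ from every zero of every $h_k$ with $k\le L$;
- the differences $e_k=m_kh_k(w)-m_k'h_k(w')$ satisfy
$$|e_k|\le3L^2D^{-1/2},\qquad1\le k\le L^2. \tag{11}$$

We show that these conditions imply $|w'-w|\le D^{-\gamma_0+2\eta+o(1)}$. Letting $R\to\infty$ then proves the theorem. Note that $m_k\ge c^k$ by Jensen's inequality.

**Step 1: $|w'-w|\le L^{-3/4}$.** Suppose not, and let $x$ lie between $w$ and $w'$ at distance $L^{-3/4}/2$ from $w$. For large $n$, some even $k\in[n,2n]$ has $\sqrt k\,x$ within $O(n^{-1/2})$ of an odd multiple of $\pi/2$. By (7), this $h_k$ changes sign within $O(1/n)$ of $x$. Hence some $h_k$ with $k=O(L^{3/4})$ has a zero strictly between $w$ and $w'$.

Take the smallest such $k$. Then $h_k'=\sqrt k\,h_{k-1}$ has no zero in that open interval, so $h_k(w)h_k(w')<0$. It follows that
$$|e_k|\ge m_k|h_k(w)|\ge c^kL^{-3k}/\sqrt{k!}=D^{-o(1)},$$
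contrary to (11).

**Step 2: a function that is small on the negative axis.** Take $\Omega$ and $\mu$ from Lemma 7, with $\rho c$ in place of $c$. There is a measure $\ell^{-1}\sum_i\delta_{\xi_i}$, with finitely many $\xi_i\in(0,1)$, whose potential $\Omega_*$ satisfies
$$\Omega_*(x)>\Omega(x)-\eta,\qquad\Omega_*(-x)<\Omega(-x)+\eta\qquad(0\le x\le\rho).$$
To see this, restrict $\mu$ to $[1/M,1-1/M]$ and replace $g$ by $\min(g,M)$. By Dini's theorem, the resulting potentials converge to $\Omega$ uniformly on $[0,\rho]$ as $M\to\infty$. Fix a large $M$ and approximate the restricted measure weakly by atoms of equal mass. Both $\min\{g(x,\xi),M\}$ and $g(-x,\xi)$ are jointly continuous on the relevant compact set, so their integrals converge uniformly in $x$.

Define
$$Q(\zeta)=\prod_i\frac{\xi_i+\rho\zeta}{1+\xi_i\rho\zeta},\qquad n=\lfloor L/\ell\rfloor,\qquad Q(\zeta)^n=\sum_kq_k\zeta^k,\qquad B(\alpha)=Q(\alpha\vee c)^n.$$
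Since $|Q(\zeta)|=e^{-\ell\Omega_*(-\rho\zeta)}$, we have $|q_k|\le\rho^k$. By (9), for $0\le\alpha\le1$,
$$|Q(-\alpha)|<e^{-\ell(\gamma_0-2\eta)}Q(\alpha\vee c),\qquad B(\alpha)\ge D^{-1/2+\gamma_0-\eta}. \tag{12}$$

We next show that the coefficients that matter are positive. This is the saddle-point argument for large powers ([7], Section VIII.8; see also [3] for its connection with positive coefficients).

Put $\Lambda(t)=\log Q(e^t)$ on $I=[\log(c/2),-\tfrac12\log\rho]$. Then $\Lambda'>0$. By (8), there is $\kappa>0$ with
$$|Q(e^{t+i\vartheta})|\le Q(e^t)e^{-\kappa\vartheta^2},\qquad t\in I,\ |\vartheta|\le\pi.$$
In particular $\Lambda''\ge2\kappa$. Call $k$ *central* if $k=n\Lambda'(t)$ for some $t\in I$. Apply Cauchy's formula on $|\zeta|=e^t$ and substitute $\vartheta=y/\sqrt n$. Dominated convergence gives, uniformly over central $k$,
$$q_k=\frac{e^{n\Lambda(t)-kt}}{\sqrt{2\pi n\Lambda''(t)}}\{1+o(1)\}>0.$$
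If $c\le\alpha\le1$ and $k=n\Lambda'(\log\alpha)+O(\sqrt n)$, then $k$ is central and $t=\log\alpha+O(n^{-1/2})$. Thus
$$B(\alpha)\le C\sqrt n\,q_k\alpha^k. \tag{13}$$
For non-central $k$, use $|q_k|\le e^{n\Lambda(t)-kt}$ at the endpoint $t$ of $I$ on the corresponding side. Since $\Lambda''\ge2\kappa$, there is $\kappa'>0$ such that
$$|q_k|\alpha^k\le e^{-\kappa'n}B(\alpha),\qquad0\le\alpha\le1. \tag{14}$$

Let $K=\lceil C_0L\rceil$. Choose $C_0$ so large that all central indices are below $K/2$ and $\sum_{k>K}\rho^{k/2}\le D^{-2}$.

**Step 3: matching the signs of the Hermite ratios.** Call $k$ *good* if $K^{1/2}\le k\le K$ and $|\sin(2\sqrt k\,w)|\ge K^{-1/8}$. The function $\sin(2\sqrt t\,w)$ has $O(K^{1/2})$ zeros in $[0,2K]$, and each excludes $O(K^{3/8})$ integers. So only $O(K^{7/8})$ integers in $[0,K]$ are not good. Also, every point of $[K^{1/2},K/2]$ is within $O(\sqrt K)$ of a good integer.

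For good $k$, the sine and cosine of $\sqrt k\,w-k\pi/2$ both have absolute value at least $K^{-1/8}/2$. The remainder in (7) and, by Step 1, the change of phase between $w$ and $w'$ are $O(K^{-1/4})$. Hence $|h_k(w')|\ge1/K$. The mean value theorem and (11) give
$$m_k-m_k'=\frac{m_k\{h_k(w')-h_k(w)\}+e_k}{h_k(w')}=(w'-w)r_km_k+O(L^3D^{-1/2}), \tag{15}$$
where $r_k=-\sqrt k\tan(\sqrt k\,w-k\pi/2)\{1+o(1)\}$. In particular, $1\le|r_k|\le3K^{5/8}$, and $(-1)^{k+1}r_k$ has the sign of $\sin(2\sqrt k\,w)$. By Step 1, $|(w'-w)r_k|\le1$ for large $D$.

Define the polynomial
$$\Pi(x)=\pm\prod_j(x-j)^2\prod_t(x-t).$$
Here $j$ runs over the integers in $[0,K]$ that are not good, and $t$ runs over the zeros of $\sin(2\sqrt t\,w)$ in $(0,K]$. Its degree is $m=O(K^{7/8})$, so $|\Pi|\le K^m=D^{o(1)}$ on $[0,K]$. A good $k$ is at distance at least one from every root. With the appropriate overall sign, therefore,
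$$1\le(-1)^{k+1}\Pi(k)r_k\le D^{o(1)}\qquad\text{for good }k. \tag{16}$$

Put $F(\zeta)=\sum_{k\le K}\Pi(k)q_k(-\zeta)^k$. The strict inequality in (12) extends by continuity to discs $|\zeta-\alpha|\le\varepsilon_0$, for a fixed $\varepsilon_0<\min(1,\rho^{-1/2}-1)$. On such a disc,
$$\Bigl|\sum_{k\le K}q_k(-\zeta)^k\Bigr|\le CD^{-\gamma_0+2\eta}B(\alpha).$$
The function $F$ is obtained from this sum by applying $\Pi(\zeta\,d/d\zeta)$. Apply its $m$ linear factors in turn, and shrink the radius by $\varepsilon_0/m$ each time. By Cauchy's estimate, each factor multiplies the bound by at most $2m/\varepsilon_0+K$. Hence
$$|F(\alpha)|\le D^{-\gamma_0+2\eta+o(1)}B(\alpha),\qquad0\le\alpha\le1. \tag{17}$$

**Step 4: conclusion.** Let $\sum^*$ denote summation over indices that are good and central, and put $\Sigma=\sum^*q_km_k$. By (13) and the spacing of the good indices,
$$B(\alpha)\le C\sqrt n\,{\sum}^*q_k(\alpha^k+c^k),\qquad0\le\alpha\le1.$$
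Integrating with respect to $H$ and using $m_k\ge c^k$ gives $\int B\,dH\le2C\sqrt n\,\Sigma$. By (12), $\Sigma\ge D^{-1/2+\gamma_0-\eta-o(1)}$. Since $m_k'\le2m_k+O(L^3D^{-1/2})$ for good $k$, we also have $\int B\,d\widehat H\le D^{o(1)}\Sigma$.

Multiply (15) by $(-1)^{k+1}\Pi(k)q_k$ and sum over good $k$:
$$\int F\,d(\widehat H-H)=(w'-w)\sum_{k\text{ good}}(-1)^{k+1}\Pi(k)r_kq_km_k+O(D^{-1/2+o(1)}).$$
By (16), the central terms of the sum contribute at least $\Sigma$. By (14), the others contribute at most $D^{o(1)}e^{-\kappa'n}\int B\,dH=o(\Sigma)$ in absolute value. Bounding the left side by (17), we obtain
$$\tfrac12|w'-w|\,\Sigma\le D^{-\gamma_0+2\eta+o(1)}\Sigma+D^{-1/2+o(1)}.$$
The lower bound on $\Sigma$ completes the proof. ∎

### B.2. Proof of Theorem 1(b)

We construct a super-population whose moments can be changed almost one at a time. These changes can then hide a shift of $W$.

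Choose $c_1\in(c,1)$ and $\eta>0$ with $\gamma_1+4\eta<\beta$, where $\gamma_1=\gamma(c_1)$. Take $\Omega$ and $\mu$ from Lemma 7 for $c_1$, and let $\Omega_b$ be the potential of $\mu$ restricted to $(0,b]$. Fix $b\in(c_1,1)$ so close to $1$ that
$$\Omega_b(-c_1)\ge\tfrac12-\gamma_1-\eta. \tag{18}$$
The functions $\Omega_b$ and $\Omega-\Omega_b$ are lower semicontinuous and have a continuous sum, so both are continuous. By (9) and the monotonicity properties of $g$,
$$\Omega_b(\alpha)-\Omega_b(-\alpha)\le\Omega(\alpha)-\Omega(-\alpha)\le\gamma_1,\qquad0\le\alpha\le b. \tag{19}$$

Put $\omega(\alpha)=D^{\Omega_b(\alpha)-1/2}\le1$ and $\kappa=(1-c/c_1)/3$. Let $H_0$ have mass $1-3\kappa$ at $c_1$, density $\kappa\omega$ on $[0,b]$, and its remaining mass at $0$. Write $m_k=m_k(H_0)$, $K=\lceil L^2\rceil$ and $\Gamma=D^{\gamma_1+3\eta}$.

**Step 1: a coefficient inequality.** For large $D$, every $k\ge1$, and every real power series $F(\zeta)=\sum_{l\ge0}F_l\zeta^l$ with $\|F\|_2^2=\sum F_l^2<\infty$, we claim that
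$$|F_k|m_k\le\Gamma\Bigl\{\int_0^b|F|\,\omega\,d\alpha+D^{-1/2}\|F\|_2\Bigr\}. \tag{20}$$

Scale $F$ so that the expression in braces equals $D^{-1/2}$. Then $\|F\|_2\le1$ and $\int_0^b|F|D^{\Omega_b}\,d\alpha\le1$. The Taylor polynomial $P$ of $F$ of degree $K$ differs from $F$ by at most $b^K/(1-b)\le D^{-1}$ on $[0,b]$.

Partition $[0,b]$ into a fixed finite set of intervals $I$, on each of which $\Omega_b$ varies by at most $\eta/2$. Expansion in Legendre polynomials gives
$$\max_I|P|\le(K+1)^2|I|^{-1}\int_I|P|.$$
Consequently $|F|\le D^{\eta-\Omega_b}$ on $[0,b]$ for large $D$.

Choose $r\in(b,1)$ such that $\Omega_b\le\eta/2$ on $|\zeta|=r$. Since $|F|\le(1-r^2)^{-1/2}$ on this circle, the same bound holds there. The function $\log|F|+L\Omega_b$ is subharmonic off $[0,b]$, so the maximum principle gives $|F|\le D^{\eta-\Omega_b}$ throughout $|\zeta|\le r$. Cauchy's estimate and (8) now give
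$$|F_k|\alpha^k\le D^{\eta-\Omega_b(-\alpha)},\qquad0\le\alpha\le b.$$
Integrate with respect to $H_0$. By (18) and (19),
$$|F_k|m_k\le D^{-1/2+\gamma_1+2\eta}+D^{-1/2+\gamma_1+\eta}\le\Gamma D^{-1/2},$$
which proves (20).

**Step 2: perturbing the moments.** Apply the Hahn–Banach theorem to the functional $F\mapsto F_km_k$, viewing $F$ as an element of $L^1(\omega\,d\alpha)\oplus\ell^2$ with the norm in braces in (20). This gives a function $y_k$ with $|y_k|\le\Gamma$ and a sequence $e^{(k)}$ with $\|e^{(k)}\|_2\le\Gamma D^{-1/2}$, such that
$$\int_0^b\alpha^ly_k(\alpha)\omega(\alpha)\,d\alpha=m_k\mathbf 1\{l=k\}+e^{(k)}_l,\qquad l\ge0.$$

Let $\Delta=D^{-\gamma_1-4\eta}$. For $s\in[-\Delta,\Delta]^K$, let $H_s$ have mass $1-3\kappa$ at $c_1$, density
$$\Bigl\{\kappa+\sum_{k=1}^K(e^{s_k}-1)y_k\Bigr\}\omega$$
on $[0,b]$, and its remaining mass at $0$. The sum has absolute value at most $2KD^{-\eta}\le\kappa$ for large $D$. Hence $H_s$ is a probability distribution with $H_s\{0\}\ge\kappa$. Its mean is at least $(1-3\kappa)c_1=c$.

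Set $s_k=0$ for $k>K$. Then
$$\bigl\|\{m_k(H_s)-m_ke^{s_k}\}_{k\ge1}\bigr\|_2\le2KD^{-1/2-\eta}. \tag{21}$$

**Step 3: hiding a shift of $W$.** Fix $M$ and $\varepsilon$, and let $\delta=D^{-\beta}$. Let $A$ consist of the points of $[-R,R]$ at distance at least $K^{-3}$ from all zeros of $h_1,\dots,h_K$. For large $R$ and $D$, $P(W\notin A)\le\varepsilon$.

For $w\in A$ and $0<x\le3M\delta$, define
$$t_k(w)=\log\{h_k(w)/h_k(w+x)\},\qquad1\le k\le K.$$
On $[w,w+x]$ these polynomials have no zeros, and $|h_k'/h_k|\le2K^4$. Thus $\|t(w)\|_1\le2K^5x=o(\Delta)$.

Put $s'=s+t(w)$. For $k\le K$ we have the exact identity $m_ke^{s_k}h_k(w)=m_ke^{s_k'}h_k(w+x)$. For $k>K$ we have $m_k\le b^k$. The $h_k$ are uniformly bounded on compact sets by (7), and the atom at $0$ gives $f_{H_s}(\cdot\mid w)\ge\kappa\phi$. By (3), Parseval's identity and (21),
$$\int\frac{\{f_{H_{s'}}(z\mid w+x)-f_{H_s}(z\mid w)\}^2}{f_{H_s}(z\mid w)}\,dz\le C\bigl(K^2D^{-1-2\eta}+b^{2K}\bigr)=o(D^{-1}).$$
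The total variation distance between the $D$-fold products therefore tends to zero, uniformly in $w$, $s$ and $x$. Apply Lemma 8, and then let $M\to\infty$ and $\varepsilon\to0$. ∎

### B.3. Proof of Theorem 2

(a) For $Z\sim N(\alpha w,1-\alpha^2)$ with $\alpha>0$, a Gaussian integral gives $E(e^{Z^2/2})=\alpha^{-1}e^{w^2/2}$. Thus $E\chi(Z)$ has derivative $e^{w^2/2}$ in $w$. It vanishes at $w=0$, so it equals $\chi(w)$.

We have $|\chi(z)|\le|z|e^{z^2/2}$ and $1-\alpha^2\le1-a^2<1/2$. Hence $E\chi(Z)^2$ is bounded uniformly over $\alpha\ge a$ and $w$ in a compact set. The result follows from Chebyshev's inequality and $\chi'\ge1$.

(b) Choose $\sigma^2\in(1/2,1-a^2)$, and let $\|\cdot\|$ be the norm of $L^2(e^{z^2/(2\sigma^2)}dz)$. The map $(\alpha,w)\mapsto f_\alpha(\cdot\mid w)$ is analytic from $(-1,1)\times\mathbb R$ to this space. This is because $\operatorname{Re}\{1/(1-\alpha^2)\}>1/(2\sigma^2)$ in a complex neighbourhood of $(-1,1)$.

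Let $H_0$ be the equal mixture of $\delta_a$ and $U(a,b)$. Let $y_1,y_2,\dots$ be a basis of the polynomials with integral zero over $[a,b]$, and put $f^{(k)}=\int_a^bf_\alpha\,y_k(\alpha)\,d\alpha$.

Suppose $w$ is not a zero of any Hermite polynomial, and a continuous linear functional $\Xi$ annihilates every $f^{(k)}(\cdot\mid w)$. Then $\Xi f_\alpha(\cdot\mid w)$ is constant on $[a,b]$, and hence on $(-1,1)$. By (3), $\Xi(h_k\phi)=0$ for all $k\ge1$. The Taylor series of $\Xi\,\partial_wf_\alpha(\cdot\mid w)$ at $\alpha=0$ therefore vanishes, and so does the function itself. Thus $\partial_wf_{H_0}(\cdot\mid w)$ is in the closed span of the $f^{(k)}(\cdot\mid w)$.

Fix $M$ and $\varepsilon$, then $R$ with $P(|W|>R)<\varepsilon$, and then $\eta>0$. Enumerate the finite rational linear combinations, and for each $w$ take the first one that approximates $-\partial_wf_{H_0}$ to within $\eta$. Keeping finitely many of them gives an integer $K$, a set $A\subset[-R,R]$ with $P(W\notin A)\le\varepsilon$, and a bounded measurable $\tau:A\to\mathbb R^K$ with
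$$\Bigl\|\partial_wf_{H_0}(\cdot\mid w)+\sum_{k\le K}\tau_k(w)f^{(k)}(\cdot\mid w)\Bigr\|\le\eta.$$

Use Lemma 8 with $\delta=M_0D^{-1/2}$, $\Delta=D^{-1/4}$, $t=x\tau$, and $dH_s=dH_0+\sum_ks_ky_k\,d\alpha$ on $[a,b]$. For large $D$ these are probability distributions. Taylor's formula gives
$$\|f_{H_{s+t(w)}}(\cdot\mid w+x)-f_{H_s}(\cdot\mid w)\|\le x\eta+O(x\Delta+x^2).$$
The atom at $a$ gives $f_{H_s}(z\mid w)\ge C^{-2}e^{-z^2/(2\sigma^2)}$, where $C$ depends only on $a,\sigma,R$. The total variation distance of the products is at most the square root of $D$ times the chi-square divergence of one coordinate. It is therefore at most $3MM_0C\eta+o(1)$, which is below $\varepsilon$ for small $\eta$. Lemma 8 applies, and $M$ and $\varepsilon$ are arbitrary. ∎

### B.4. Proof of Theorem 3

Put $F_{v,H}(u)=\int C(u\mid v;\theta)\,dH(\theta)$. It suffices to prove that $F_{v,H}=F_{v',H'}$ implies $v=v'$.

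Indeed, compactness then shows that the $L^2(0,1)$ distance between $F_{v,H}$ and $F_{v',H'}$ has a positive lower bound $s_m$ over $v,v'\in[1/m,1-1/m]$ with $|v-v'|\ge1/m$. Let $m=m(D)\to\infty$ so slowly that $s_m\sqrt D\to\infty$. The empirical cdf of $U_1,\dots,U_D$ has mean squared $L^2$ distance at most $1/(4D)$ from $F_{V,H}$. Minimizing the distance to the empirical cdf, over $H'$ and $v'\in[1/m,1-1/m]$, therefore gives a uniformly consistent estimator.

**Frank.** The conditional cdf (see [10] for the three families) is
$$C(u\mid v;\theta)=\frac{e^{-\theta v}(1-e^{-\theta u})}{e^{-\theta v}-e^{-\theta}+(1-e^{-\theta v})e^{-\theta u}}.$$
As a function of complex $u$, it has simple poles with positive residues at
$$u=\frac1\theta\log\frac{1-e^{-\theta v}}{e^{-\theta v}-e^{-\theta}}+\frac{(2l+1)\pi i}{\theta},\qquad l\in\mathbb Z.$$
The real part is strictly increasing in $v$.

Suppose $F_{v,H}=F_{v',H'}$ with $v\ne v'$, and let $\theta^*$ be the largest support point of $H+H'$. Consider the strip $-\pi/\theta^*<\operatorname{Im}u<2\pi/\theta^*$. The poles in this strip have $l=0$ and $\theta^*/2<\theta\le\theta^*$. They lie on two disjoint smooth curves, one for $v$ and one for $v'$, whose complement in the strip is connected.

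By analytic continuation, the two mixtures agree off these curves. Both are locally integrable in the strip, so their distributional $\bar\partial$ derivatives agree. These derivatives are positive measures carried by disjoint curves, so both vanish. This contradicts $(H+H')(\theta^*/2,\theta^*]>0$.

**Gumbel.** With $x=-\log u$, $y=-\log v$ and $A=(x^\theta+y^\theta)^{1/\theta}$, we have $C(u\mid v;\theta)=e^{y-A}(y/A)^{\theta-1}$. Expansions that are uniform over $\Theta$ give, as $t\to\infty$,
$$e^{e^t-t}F_{v,H}(e^{-e^t})\sim\int e^yy^{\theta-1}e^{-t\theta}\,dH,\qquad 1-F_{v,H}(e^{-e^{-t}})\sim\int\frac{y+\theta-1}{\theta y^\theta}e^{-t\theta}\,dH.$$
The exponential decay rate identifies the smallest support point $\theta_*$ of $H$. The normalized measures $e^{-t\theta}dH$ concentrate at $\theta_*$, so the ratio of the two expressions tends to
$$\theta_*e^yy^{2\theta_*-1}/(y+\theta_*-1).$$
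This is strictly increasing in $y$, and it identifies $v$.

**Student $t$.** On the $t_\nu$ scale, the conditional density at $x$ is a constant multiple of
$$s^{\nu+1}\{(x-m)^2+s^2\}^{-(\nu+2)/2},\qquad m=\theta w,\quad s^2=(1-\theta^2)(\nu+w^2).$$
This is the Newtonian potential in $\mathbb R\times\mathbb R^{\nu+3}$, evaluated at $(x,0)$, of mass $s^{\nu+1}$ spread uniformly on the sphere $\{(m,y):|y|=s\}$.

As $\theta$ ranges over the convex hull of $\Theta$, the point $(m,s)$ traces a compact arc in $\{s>0\}$. Arcs for different $w$ are disjoint. To see this, note that $m$ has the sign of $w$, and that for fixed $m\ne0$, $s^2=(1-m^2/w^2)(\nu+w^2)$ increases strictly in $|w|$.

Suppose the mixtures for $w\ne w'$ agree. The difference of their potentials is harmonic outside two disjoint surfaces of revolution, whose complement is connected. It is axially symmetric and vanishes on the axis. In its local expansion $\sum_ja_j(x)|y|^{2j}$, Laplace's equation makes $a_{j+1}$ a multiple of $a_j''$, so all terms vanish. The difference is therefore zero almost everywhere. Taking the distributional Laplacian equates two non-zero measures with disjoint supports, which is a contradiction. ∎

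### B.5. Proof of Theorem 6

(a) Condition on the vectors $\mathbf w_0,\dots,\mathbf w_G\in\mathbb R^3$ of latent values. Almost surely, any three of them are linearly independent. A column in group $g$ has the form
$$\mathbf Z=\boldsymbol\mu+\psi\boldsymbol\epsilon,\qquad\boldsymbol\mu=a_0\mathbf w_0+a_1\mathbf w_g,\qquad\psi^2=1-a_0^2-a_1^2,$$
with $(a_0,a_1)\sim H_g$. We recover the latent vectors from the moments of the columns up to order four.

The matrix $E(\mathbf Z\mathbf Z^T)=E(\boldsymbol\mu\boldsymbol\mu^T)+E(\psi^2)I_3$ has a simple smallest eigenvalue. Its unit eigenvector $\mathbf n$ is normal to the plane $\mathcal P_g$ spanned by $\mathbf w_0$ and $\mathbf w_g$. This is the usual principal component step [1, 2].

Let $\mathbf Y$ be the projection of $\mathbf Z$ on $\mathcal P_g$, and let $T=\mathbf n^T\mathbf Z$. Given the loadings, $T\sim N(0,\psi^2)$ is independent of $\mathbf Y$. In orthonormal coordinates on $\mathcal P_g$, and for a multi-index $\mathbf k$,
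$$E(T^{2i}\mathbf Y^{\mathbf k})=(2i-1)!!\,E(\psi^{2i}\boldsymbol\mu^{\mathbf k})+\cdots.$$
The omitted terms are known multiples of moments of the same total degree with higher powers of $\psi$. This triangular system determines all $E(\psi^{2i}\boldsymbol\mu^{\mathbf k})$ with $2i+|\mathbf k|\le4$.

Consider minimizing $E\{\mathcal Q(\boldsymbol\mu)-1+\psi^2\}^2$ over quadratic forms $\mathcal Q$ on $\mathcal P_g$. The form $\mathcal Q_g$ that makes $\mathbf w_0,\mathbf w_g$ orthonormal gives the value zero. A non-zero quadratic form on a plane vanishes on at most two lines, so the normal equations are non-singular. They involve only the moments just found, and they determine $\mathcal Q_g$.

Now $\pm\mathbf w_0$ are the $\mathcal Q_1$-unit vectors of $\mathcal P_1\cap\mathcal P_2$. Similarly, $\pm\mathbf w_g$ are the $\mathcal Q_g$-unit vectors that are $\mathcal Q_g$-orthogonal to $\mathbf w_0$. The signs are determined by $E(\mathbf Z)=E(a_0)\mathbf w_0+E(a_1)\mathbf w_g$, whose coefficients are positive.

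Every step is smooth near the true moments. Substituting averages over the columns and applying the delta method gives the rate $d^{-1/2}$.

(b) Draw angles $\vartheta_{g1},\vartheta_{g2},\vartheta_{g3}$ independently and uniformly from $(0,\pi/2)$. Let $H_g$ be uniform on the three vectors $\tfrac12(\cos\vartheta_{gl},\sin\vartheta_{gl})$. These distributions satisfy the assumption almost surely.

The law of the data depends on the angles and latent values only through the numbers
$$\mu_{gl}=\tfrac12(W_0\cos\vartheta_{gl}+W_g\sin\vartheta_{gl}).$$
These numbers have a joint density together with $W_0,\dots,W_G$, so the conditional law of each $W_g$ given them has no atoms. For every estimator and every dimension,
$$P(|W_g^*-W_g|\le\delta)\le E\sup_xP\bigl(|W_g-x|\le\delta\mid(\mu_{g'l})_{g',l}\bigr).$$
The right side does not depend on the dimension and tends to zero with $\delta$. Consistency for all the super-populations would make the left side tend to one for each $\delta>0$, by dominated convergence. This is a contradiction. ∎
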